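# On the Stability of the Symmetries of Deep Learning Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Godfrey, Brown, Emerson and Kvinge showed that an invertible linear map which can be moved through a coordinatewise nonlinearity must be a scaled permutation. We determine what survives when the identity holds only approximately, on Gaussian pre-activations with arbitrary, possibly singular, covariance. Suppose a normalized ReLU neuron is within $\varepsilon$ of the span of $n$ other neurons. We show that its direction is within $O(\varepsilon^{2/3}\sqrt{\log n})$ of one of theirs, up to sign. Matching the bias as well costs $O(\varepsilon^{2/3}\log n)$. Both rates are optimal, and neither needs separated neurons or bounded coefficients. We also classify the piecewise smooth activations for which a Hölder bound with subpolynomial dependence on the width holds: they are exactly the piecewise polynomials that are not polynomials. As an application, we convert accurate affine stitching layers into scaled permutations.

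## 1 Introduction

A symmetry helps to explain observations only if its consequences persist when it is slightly broken. This matters in deep learning, where the hidden features of two models never agree exactly.

For an activation $\sigma$ applied coordinatewise, Godfrey et al. [GBEK22] define the *intertwiner group* $G_{\sigma_n}$. It consists of the $A\in GL_n(\mathbb R)$ such that $\sigma\circ A=B\circ\sigma$ for some $B\in GL_n(\mathbb R)$. Their structure theorem (Appendix E.2 and Table 1 there) says that, for nonlinear $\sigma$ differentiable off a finite set, every such $A$ is a permutation matrix times a diagonal matrix. They use this to motivate both the study of individual neurons and the stitching of networks by scaled permutations.

The theorem requires equality on all of $\mathbb R^n$. On data one has at best $\sigma(AZ)\approx B\sigma(Z)$. In a wide layer the pre-activation vector $Z$ lies in a proper subspace, its coordinates may nearly coincide, and a fitted $B$ may have enormous entries. We prove a sharp structure theorem that allows all of this.

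**Which activations have stable intertwiners:** Suppose $\sigma$ is piecewise polynomial and its lowest discontinuous derivative has order $k$. Then an error $\varepsilon$ in a coordinate forces that coordinate to be within $C\sqrt{\log 2n}\,\varepsilon^{2/(2k+1)}$ of an affine function of a single neuron. This is optimal. For every other piecewise smooth activation, no Hölder bound with subpolynomial dependence on $n$ holds (Theorem 3.2).

**The roles of bias and dimension:** When the only breakpoint is $0$, as for ReLU, matching a neuron by scaling alone costs a factor $\log n$. For centered data of dimension $d$ it costs $\sqrt{\min(d,\log n)}$. Both factors are optimal (Theorem 3.3).

**Stitching:** The stitching theorem of [GBEK22] assumes that two networks differ exactly by intertwiners. We instead derive an approximate intertwiner from the accuracy of an unconstrained affine stitching layer (Theorem 4.1).

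## 2 Related work

Exact symmetries of ReLU networks have been studied further in [Ram26, GM26]. The closest work in aim is by Yamins and Nayebi [YN26]. They show that approximate affine alignment at adjacent layers forces approximate alignment of axes, for ReLU and softplus. Their data are more general than ours, but their constant comes from compactness of a family of networks and comparison maps.

For Gaussian inputs, Zhou, Ge and Jin [ZGJ21] use test functions to show that $L^2$ error $\varepsilon$ puts a student neuron within angle $O(r\varepsilon^{2/3})$ of each of $r$ teacher neurons. They assume separated teachers of comparable norm, nonnegative output weights, no biases and small $\varepsilon$. The exponent $2/3$, and an example showing that it is necessary, are theirs. Zhou and Ge [ZG24] allow signed weights and control cancellation by weight decay.

For bias-free neurons that are *pairwise* $\theta$-separated, the ReLU Gram matrix has least eigenvalue at least $c\theta^3/\log^{3/2}n$. See [BRS26], whose Remark 4.7 also discusses a tight bound for the derivative kernel. Ball [Bal92] proved a related dimension-dependent bound for distance matrices. The eigenvalue bound gives the separated, centered ReLU case of our upper bound. It gives nothing when two neurons collide, and handling arbitrary clusters is the main difficulty here.

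Our proof combines Whitney's extension method [Whi34] with random projection to a line, which was used for clustered neurons in [CDG+23]. The test function comes from the interpolation scheme of [DD89]. The examples use Daubechies' polynomial [Dau88], Jackson kernels, Maurey's sampling argument (see [Bar93]) and Mhaskar's finite differences [Mha96].

## 3 The approximate symmetries of nonlinearities

We call $\sigma:\mathbb R\to\mathbb R$ *piecewise smooth* if, outside a finite set, it is $C^\infty$ and $|\sigma|+|\sigma'|$ is bounded by a polynomial. It is a *proper spline* if all its pieces are polynomials and they are not all the same polynomial. Its *knots* are the points where the polynomial changes. Its *order* is the least $k\ge0$ such that $\sigma^{(k)}$ jumps at some knot.

We write $\|\cdot\|$ for the $L^2$ norm of a random variable. Fix $\beta\ge0$. Positive constants $c,C$ depend only on $\sigma$ and $\beta$, and may change from line to line.

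### 3.1 Approximate intertwiners

The intertwining identity can be examined one row at a time, with $Y=(AZ)_i$.

**Definition 3.1.** A *configuration of width $n$* is a jointly Gaussian vector $(Y,Z_1,\dots,Z_n)$ with $\operatorname{Var}Y=1$ and $|\mathbb EY|\le\beta$. Its *dimension* is the rank of its covariance. Its *defect* is
$$\varepsilon=\inf\Big\{\Big\|\sigma(Y)-\sum_jw_j\sigma(Z_j)-L\Big\|:\ w\in\mathbb R^n,\ L\in\operatorname{span}(1,Y,Z_1,\dots,Z_n)\Big\}.$$
Its *misalignments* are
$$\theta=\min_j\min_{\lambda,\nu\in\mathbb R}\|Y-\lambda Z_j-\nu\|,\qquad \delta=\min_j\min_{\lambda\in\mathbb R}\|Y-\lambda Z_j\|.$$

Nothing is assumed about the means or covariances of the $Z_j$. Allowing $L$ only strengthens our upper bounds. For affine functions of a standard Gaussian input, $\theta$ is the sine of the angle from the weight vector of $Y$ to the nearest line spanned by a weight vector of some $Z_j$.

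**Theorem 3.2.** *Let $\sigma$ be piecewise smooth.*

1. *If $\sigma$ is a proper spline of order $k$, every configuration satisfies*
$$\theta\le C\sqrt{\log 2n}\;\varepsilon^{2/(2k+1)}.$$
2. *Otherwise, for every $n$ there is a configuration of width $n$ and dimension $2$ with $\theta\ge1/\sqrt2$ and $\varepsilon\le Cn^{-1/12}$.*

*Hence a bound $\theta\le n^{o(1)}\varepsilon^\gamma$ holds for some $\gamma>0$ if and only if $\sigma$ is a proper spline.*

All proofs are in Appendix A.

| Activation | Order | Optimal bound on $\theta$ |
|---|---|---|
| step, sign | $0$ | $\sqrt{\log n}\,\varepsilon^{2}$ |
| ReLU, LeakyReLU (slope $\ne1$), hard-tanh, hard-swish | $1$ | $\sqrt{\log n}\,\varepsilon^{2/3}$ |
| $\mathrm{ReLU}^k$ | $k$ | $\sqrt{\log n}\,\varepsilon^{2/(2k+1)}$ |
| sigmoid, RBF, GeLU, ELU, SELU, polynomials | – | none of the form $n^{o(1)}\varepsilon^\gamma$ |

*Table 1: Stability of intertwiners for common activations.*

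### 3.2 Biases, dimension and optimality

Intertwiners are linear, so we also want to remove the shift $\nu$.

**Theorem 3.3.** *Let $\sigma$ be a proper spline of order $k$ whose only knot is $0$.*

1. *Every configuration satisfies $\delta\le C\log(2n)\,\varepsilon^{2/(2k+1)}$.*
2. *Every centered configuration of dimension at most $d$ satisfies*
$$\delta=\theta\le C\sqrt{\min(d,\log 2n)}\;\varepsilon^{2/(2k+1)}.$$

All three upper bounds are attained, up to constants, at every scale.

**Theorem 3.4.** *Let $\sigma$ be a proper spline of order $k$ and maximal degree $K$. Let $n\ge K+1$, $d\ge2$ and $0<u\le1$.*

1. *There is a centered configuration of width $n$ and dimension at most $d$ with*
$$\theta\ge u/2,\qquad\varepsilon\le C\big(u/\sqrt{\min(d,\log2n)}\big)^{k+1/2}.$$
2. *There is a configuration of width $n$ with $\delta\ge u/2$ and $\varepsilon\le C(u/\log2n)^{k+1/2}$.*

When $K\ge1$, the variable $Y$ in these examples is a linear combination of the $Z_j$. They are therefore rows of approximate intertwiners.

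### 3.3 Nondegenerate data

The instability in Theorem 3.2(2) requires degenerate data. When the covariance is bounded below, a standard Hermite computation applies to every nonlinear activation.

**Proposition 3.5.** *Let $\sigma$ be measurable, of polynomial growth, and not almost everywhere affine. Let $Z=H+\tau X$, where $\tau>0$, $H$ is a Gaussian vector, and $X$ is an independent standard Gaussian vector. For $a\neq0$ and all $w$,*
$$\Big\|\sigma(a\cdot Z)-\sum_jw_j\sigma(Z_j)\Big\|^2\ \ge\ \nu^2\Big(1-\frac{\max_ja_j^2}{|a|^2}\Big).$$
*Here $\nu^2>0$ is the average over $H$ of the squared distance from $\sigma(a\cdot H+\tau|a|X_1)$ to the affine functions of $X_1$.*

At zero error, this shows that each row of an intertwiner has one nonzero entry.

## 4 Approximate intertwiners and model stitching

In this section $\sigma=\mathrm{ReLU}$. Let $Z,Y\in\mathbb R^n$ be the pre-activations at layer $l$ of two networks $f,\tilde f$, and assume that they are jointly Gaussian. This holds at the first layer for Gaussian inputs and arbitrary weights. Assume the $Y_i$ are nonconstant, and rescale them by an element of $G_{\mathrm{ReLU}}$ to have variance one. Suppose that then $|\mathbb EY_i|\le\beta$.

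Put $\Lambda=\log2n$ in general, and $\Lambda=\sqrt{\min(d,\log2n)}$ if $(Y,Z)$ is centered of dimension $d$.

**Theorem 4.1.** *Let $x\mapsto Bx+b$ be any affine stitching layer. Put*
$$\varepsilon_i=\|\sigma(Y_i)-(B\sigma(Z)+b)_i\|,\qquad\delta_i=C\Lambda\varepsilon_i^{2/3}.$$

1. *There are indices $\pi(i)$ and scalars $\lambda_i$ with $\|Y_i-\lambda_iZ_{\pi(i)}\|\le\delta_i$.*
2. *If $\sin\angle(Y_i,Y_j)>\delta_i+\delta_j$ for all $i\neq j$, with angles taken in $L^2$, then $\pi$ is a permutation.*
3. *If $Y_i$ is farther than $\varepsilon_i+\delta_i$ from $\operatorname{span}(1,\sigma(Z_1),\dots,\sigma(Z_n))$, then $\lambda_i>0$.*

*When the conditions in (2) and (3) hold for all indices, the map $(Ax)_i=\lambda_ix_{\pi(i)}$ lies in $G_{\mathrm{ReLU}}$ and satisfies $\|\sigma(Y_i)-(A\sigma(Z))_i\|\le\delta_i$. The stitched network $\tilde f_{>l}\circ A\circ f_{\le l}$ is then within $\operatorname{Lip}(\tilde f_{>l})(\sum_i\delta_i^2)^{1/2}$ of $\tilde f$ in $L^2$.*

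Some condition is needed in each of (2) and (3), even at zero error. Let $X_1,X_2$ be independent standard Gaussians. For (2), take $Z=(X_1,X_1,X_2)$ and $Y=(X_1,X_2,X_2)$. For (3), take $Z=(X_1,X_2,-X_2,X_1+X_2,-X_1-X_2)$, and obtain $Y$ by negating the first coordinate and normalizing. In both cases an exact linear stitching layer exists, but none lies in $G_{\mathrm{ReLU}}$.

Conditioning gives a statement at any depth, for arbitrary features with added Gaussian noise.

**Corollary 4.2.** *Let the input of a layer be $x=H+\tau X$, where $\tau>0$, $H$ is any random vector, and $X$ is an independent standard Gaussian vector. Let $|v|=1$ and $p=\mathbb P(|v\cdot H+b|\le\tau)>0$. If*
$$\Big\|\sigma(v\cdot x+b)-\sum_{j=1}^nw_j\sigma(v_j\cdot x+b_j)-w_0\Big\|\le\varepsilon,$$
*then, with an absolute constant $C$,*
$$\min_j\operatorname{dist}(v,\mathbb Rv_j)\le C\sqrt{\log2n}\,\big(\varepsilon^2/(\tau^2p)\big)^{1/3}.$$

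## 5 Limitations

Our results need Gaussian pre-activations or a Gaussian component in the layer's input. They do not cover noiseless deep features in general. The constants depend on the normalized bias of the neuron being matched. Our hypothesis is agreement of features in mean square, which is stronger than agreement of classification accuracy.

## 6 Conclusion

For piecewise polynomial activations other than polynomials, the rigidity of intertwiners survives approximation and degeneracy at a logarithmic cost in width, and we have found the exact order of that cost. For all other piecewise smooth activations, a wide layer can imitate a neuron with polynomially small error without containing any neuron close to it.

## A Proofs

We pair the residual with a test function that detects the knot of $\sigma(Y)$ and is nearly orthogonal to every distant neuron. Since the coefficients are unbounded, near orthogonality is not enough by itself. Lemma A.2 bounds the *total* contribution of the distant neurons in terms of the residual.

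### A.1 A pairing formula

Until Section A.7, $\sigma$ is a proper spline of order $k$, maximal degree $K$ and knot set $S$. Put $\varrho(t)=t^K1_{t>0}/K!$. Almost everywhere,
$$\sigma(t)=\text{(polynomial of degree}\le K)+\sum_{a\in S}\sum_{i=0}^{K-k}c_{a,i}\,\varrho^{(i)}(t-a),\tag{A.1}$$
and $c_{a,K-k}\ne0$ for some $a$.

A *Gaussian space* is a finite-dimensional space of jointly Gaussian variables that contains the constants, with the $L^2$ norm. For functions on such a space, $\partial$ is the derivative in the direction of the constant $1$. For functions on $\mathbb R$ it is the ordinary derivative.

Let $\mathcal H$ be a Gaussian space, and let $\ell_*\in\mathcal H$ have variance one and density $p$. The space $\mathcal V=\{V\in\mathcal H:\operatorname{Cov}(V,\ell_*)=0\}$ is independent of $\ell_*$. For a $\mathcal V$-measurable random function $\varphi\in C_c^\infty(\mathbb R)$, define
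$$g=(-1)^{K+1}\frac{\varphi^{(K+1)}(\ell_*)}{p(\ell_*)},\qquad\text{so that}\qquad\|g\|^2=\mathbb E\int\frac{\varphi^{(K+1)}(t)^2}{p(t)}\,dt.\tag{A.2}$$

Suppose this is finite. Condition on $\mathcal V$ and integrate by parts. This shows that $g$ is orthogonal to square-integrable functions of $\mathcal V$, and to polynomials of degree at most $K$ in elements of $\mathcal H$. For $\alpha\neq0$, the function $\varrho(\alpha t)-\operatorname{sgn}(\alpha)\alpha^K\varrho(t)$ is a polynomial of degree at most $K$, and $\varrho^{(K+1)}$ is the Dirac mass. Hence, for $V\in\mathcal V$ and $0\le i\le K$,
$$\mathbb E\big[g\,\varrho^{(i)}(\alpha(\ell_*-V))\big]=\operatorname{sgn}(\alpha)\,\alpha^K(-\alpha)^{-i}\,\mathbb E\varphi^{(i)}(V).\tag{A.3}$$

### A.2 Random interpolation

In the next two lemmas $N\ge2$, and constants depend only on $K$.

**Lemma A.1.** *Let $\mathcal V$ be a Gaussian space of dimension at most $N+1$, and let $V_j\in\mathcal V$ be at most $N$ points. Let $\Gamma:\mathcal V\to\mathbb R$ be smooth, vanish outside the ball of radius $r_0$ about $0$, and satisfy $\|D^{K+1}\Gamma\|\le M$. Then there is a $\mathcal V$-measurable random smooth function $\varphi$, supported in $[-N^Cr_0,N^Cr_0]$, with*
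$$\big\|\sup_t|\varphi^{(K+1)}(t)|\big\|\le N^CM,\qquad \mathbb E\varphi^{(q)}(V_j)=\partial^q\Gamma(V_j)\quad(0\le q\le K).$$

*Proof.* **A good event.** Put $L=C_0N^2$. Add the constants $\pm2Lr_0$ to the list of nodes and remove repetitions.

Every nonzero Gaussian variable $V$ satisfies $\mathbb P(|V|\le\eta\|V\|)\le C\eta$ for $\eta\le1/2$. Indeed, if its standard deviation $s$ is at least $\|V\|/2$, its density is at most $1/\|V\|$. Otherwise its density on $[-\|V\|/2,\|V\|/2]$ is at most $s^{-1}e^{-c\|V\|^2/s^2}\le C/\|V\|$. The case $s=0$ is trivial.

Let $\Omega$ be the event that, for all $i,j$,
$$L^{-1}\|V_i-V_j\|\le|V_i-V_j|\le L\|V_i-V_j\|,\qquad|V_i|\le L\|V_i\|.$$
For large $C_0$, this estimate and Markov's inequality give $\mathbb P(\Omega^c)\le9^{-K}/4$. A polynomial $P$ of degree at most $K$ in Gaussian variables satisfies $\mathbb EP^4\le9^K(\mathbb EP^2)^2$ by hypercontractivity [Jan97, Chapter 5]. By Cauchy–Schwarz,
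$$\mathbb E[1_\Omega P^2]\ge\tfrac12\mathbb EP^2.\tag{A.4}$$

**Representing forms.** Let $A$ be a symmetric $q$-linear form on $\mathcal V$, with $q\le K$. We claim that some $\mathcal V$-measurable variable $a$, vanishing off $\Omega$, satisfies
$$\mathbb E[aU^q]=A(U,\dots,U)\quad(U\in\mathcal V),\qquad\|a\|\le N^C\|A\|.\tag{A.5}$$

Take an orthonormal basis $y_0=1,y_1,\dots$ of $\mathcal V$. The rule $y_{i_1}\cdots y_{i_q}\mapsto A(y_{i_1},\dots,y_{i_q})$ defines a linear functional on the polynomials of degree at most $q$ in $y_1,y_2,\dots$. Its absolute value on each orthonormal Hermite polynomial is at most $C\|A\|$. There are at most $(N+1)^q$ of these, so its norm is at most $N^C\|A\|$. By (A.4), its norm for the inner product $\mathbb E[1_\Omega PP']$ is larger by at most $\sqrt2$. Riesz representation gives (A.5).

**A spanning tree.** Call a node *outer* if $\|V_i\|>r_0$, and *inner* otherwise. In the complete graph with edge lengths $\|V_i-V_j\|$, identify all outer nodes to a single root, and take a minimum spanning tree. For an inner node $i$, consider the first edge on its path to the root. Let $i'$ be the other endpoint of this edge before the identification, and let $e_i$ be its length.

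Let $T_i$ be the Taylor polynomial of $\Gamma$ of degree $K$ at $V_i$. It is zero for outer nodes. By Taylor's theorem,
$$(T_i-T_{i'})(V)=\sum_{q=0}^KA_{i,q}(V-V_i,\dots,V-V_i),\qquad\|A_{i,q}\|\le Me_i^{K+1-q}.$$
Represent $A_{i,q}$ by $a_{i,q}$ as in (A.5). Define random polynomials in one real variable by $P_i=0$ at outer nodes and
$$P_i(t)=P_{i'}(t)+\sum_{q=0}^Ka_{i,q}(t-V_i)^q$$
at inner nodes. By induction from the root, $\mathbb EP_i(V)=T_i(V)$ for all $V\in\mathcal V$. Taking $V=V_i+u$ with $u\in\mathbb R$ gives
$$\mathbb EP_i^{(q)}(V_i)=\partial^q\Gamma(V_i).$$
Also, $\Xi=\sum_{i,q}|a_{i,q}|e_i^{q-K-1}$ satisfies $\|\Xi\|\le N^CM$.

**Gluing.** Work on $\Omega$. Let $V_i<V_j$ be consecutive values of the nodes, and put $\Delta=\|V_i-V_j\|$. By minimality of the tree, every edge on the tree path from $i$ to $j$ has length at most $\Delta$. Before the identification, this path is either one chain from $i$ to $j$, or two chains starting at $i$ and at $j$. Every node $l$ on it therefore has $\|V_l-V_i\|\le CN\Delta$, so $|t-V_l|\le CNL\Delta$ for $t\in[V_i,V_j]$. Summing the increments along the path gives
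$$|(P_j-P_i)^{(q)}(t)|\le N^C\,\Xi\,\Delta^{K+1-q}\qquad(t\in[V_i,V_j],\ q\le K).$$

Fix a smooth function $\vartheta$ equal to $0$ near $0$ and to $1$ near $1$. On $[V_i,V_j]$ put
$$\varphi(t)=P_i(t)+\vartheta\Big(\frac{t-V_i}{V_j-V_i}\Big)(P_j-P_i)(t).$$
Put $\varphi=0$ beyond the extreme nodes, and $\varphi=0$ off $\Omega$. Since $V_j-V_i\ge\Delta/L$, Leibniz's rule gives $|\varphi^{(K+1)}|\le N^C\Xi$. On $\Omega$, inner nodes take values in $[-Lr_0,Lr_0]$, so $\varphi$ vanishes outside $[-2Lr_0,2Lr_0]$. Finally, $\varphi=P_i$ near $V_i$, which gives smoothness and the required expectations. ∎

### A.3 Controlling cancellation

**Lemma A.2.** *Let $\mathcal H$ be a Gaussian space of dimension at most $N+1$. Let $\ell_j\in\mathcal H$ be at most $N$ variables of variance one, with means $b_j$. Let*
$$R=\sum_j(Q_j(\partial)\varrho)(\ell_j)+P,\tag{A.6}$$
*where the $Q_j$ are real polynomials of degree at most $K$, and $P$ is a polynomial of degree at most $K$ in elements of $\mathcal H$.*

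*Let $0<r\le1$. Let $F$ be smooth on the union of the open balls $B(\pm\ell_j,r)$, with $F(-\ell)=(-1)^{K+1}F(\ell)$ and*
$$\|D^iF\|\le\eta\,r^{-i}e^{-b_j^2/3}\quad\text{on }B(\ell_j,r),\qquad0\le i\le K+1.\tag{A.7}$$
*Then*
$$\Big|\sum_j(Q_j(\partial)F)(\ell_j)\Big|\le N^C\eta\,r^{-K-1/2}\|R\|.$$

*Proof.* Condition (A.7) persists when $r$ decreases. We may therefore assume $r\le N^{-C'}$ for a large constant $C'$, at the cost of a larger exponent in the conclusion.

**Localization.** Fix a smooth $\zeta:\mathbb R\to[0,1]$ equal to $1$ near $0$ and to $0$ on $[1/2,\infty)$. Put
$$\zeta_j(\ell)=\sum_\pm\zeta(\|\ell\pm\ell_j\|^2/r^2),\qquad\chi_j=\zeta_j\prod_{i<j}(1-\zeta_i).$$
The $\chi_j$ are even, sum to $1$ near every node, and satisfy $\|D^i\chi_j\|\le C(N/r)^i$. It suffices to prove the bound for one function $F_j=\chi_jF$, extended by zero.

**A chart.** Use Section A.1 with $\ell_*=\ell_j$. For $V\in\mathcal V$ set
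$$\kappa(V)=\sqrt{1+\operatorname{Var}V},\qquad\Pi(V)=\frac{\ell_j-V}{\kappa(V)},\qquad\Gamma(V)=\kappa(V)^KF_j(\Pi(V)).$$
The covariance of $\Pi(V)$ with $\ell_j$ is $1/\kappa>0$. So on the support of $\Gamma$ we have $\|\Pi(V)-\ell_j\|\le r$. This gives $2-2/\kappa\le r^2$, hence $\kappa\le1+r^2$, and
$$\|V\|=\|\ell_j-\kappa\Pi(V)\|\le3r\|\ell_j\|.$$
On this set the derivatives of $\kappa$ up to order $K+1$ are $O(1)$, and those of $\Pi$ are $O(\|\ell_j\|)$. Therefore
$$\|D^{K+1}\Gamma\|\le M:=N^C\|\ell_j\|^C\eta\,r^{-K-1}e^{-b_j^2/3}.$$

**Interpolation.** Put $\alpha_i=\operatorname{Cov}(\ell_i,\ell_j)$. If $\alpha_i=0$, then $F_j$ vanishes near $\ell_i$, and $\ell_i\in\mathcal V$. Otherwise write $\ell_i=\alpha_i(\ell_j-V_i)$ with $V_i\in\mathcal V$. Then $|\alpha_i|=1/\kappa(V_i)$, and parity gives
$$F_j(\ell_i+u)=\operatorname{sgn}(\alpha_i)\,\alpha_i^K\,\Gamma(V_i-u/\alpha_i)\qquad(u\in\mathbb R).$$
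Apply Lemma A.1 to $\Gamma$ and these $V_i$, and define $g$ by (A.2). Comparing the last identity with (A.3) yields
$$\sum_i(Q_i(\partial)F_j)(\ell_i)=\mathbb E[gR].$$

The support of $\varphi$ has radius at most $N^Cr\|\ell_j\|$, which is at most $\|\ell_j\|/100$ by the choice of $C'$. Since $\|\ell_j\|^2=1+b_j^2$, we have $1/p\le Ce^{0.6b_j^2}$ there. Consequently
$$\|g\|\le N^CM(r\|\ell_j\|)^{1/2}e^{0.3b_j^2}\le N^C\eta\,r^{-K-1/2},$$
because $\|\ell_j\|^Ce^{-b_j^2/30}$ is bounded. Cauchy–Schwarz completes the proof. ∎

### A.4 The test function

Put $a_0=1/(8|S|)$. Fix $\psi\in C_c^\infty(-a_0,a_0)$ equal to $t^{K-k}/(K-k)!$ near $0$. For $m\ge1$, let $\lambda_i$ be the Lagrange weights for evaluation at $0$ from the $2m$ nodes $i=\pm1,\pm3,\dots,\pm(2m-1)$. Define
$$\varphi(t)=\psi(t/h)-\sum_i\lambda_i\psi(t/h-i).\tag{A.8}$$

**Lemma A.3.** *Suppose $0<h\sqrt m\le1/3$. Then $\varphi$ is supported in $[-2mh,2mh]$, and $|\varphi^{(q)}|\le Ch^{-q}$ for $q\le K+1$. Moreover, for every smooth complex-valued $\Psi$,*
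$$\int\varphi^{(K+1)}(t)^2e^{t^2}dt\le Ch^{-2K-1},\qquad\Big|\int\varphi\Psi\Big|\le Ch^{2m+1}\sup_{|t|\le2mh}|\Psi^{(2m)}(t)|.$$

*Proof.* For $|i|=2j-1$, the product formula for Lagrange weights gives
$$|\lambda_i|=\frac{2m}{|i|}\Big(\frac{(2m-1)!!}{(2m)!!}\Big)^2\prod_{l=1}^{j-1}\frac{m-l}{m+l}\le\frac{e^{-j(j-1)/m}}{|i|}\le\frac{2e^{-i^2/(4m)}}{|i|}.$$
Here we used Wallis' inequality and $(1-x)/(1+x)\le e^{-2x}$. The bumps in (A.8) have disjoint supports, and $t^2\le i^2/(4m)$ on the bump indexed by $i\ne0$. This proves every claim but the last.

For real $\Psi$, the Lagrange remainder formula gives, for some $\xi$ between the extreme nodes,
$$\Big|\Psi(hu)-\sum_i\lambda_i\Psi(hu+hi)\Big|=h^{2m}\frac{((2m-1)!!)^2}{(2m)!}|\Psi^{(2m)}(\xi)|\le h^{2m}|\Psi^{(2m)}(\xi)|.$$
Integrate against $h|\psi(u)|\,du$, treating real and imaginary parts separately. ∎

### A.5 Proofs of Theorems 3.2(1) and 3.3

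**Setup.** By translating $\sigma$, $Y$ and the $Z_j$, we may assume $c_{0,K-k}\neq0$. This preserves $\theta$ and $\varepsilon$, and changes $\beta$ by a constant. No translation is needed in Theorem 3.3. We may assume that the misalignment being bounded is positive.

Let $R=\sigma(Y)-\sum w_j\sigma(Z_j)-L$ be any residual, and let $\mathcal H=\operatorname{span}(1,Y,Z_1,\dots,Z_n)$. By (A.1), $R$ has the form (A.6) with $N=|S|(n+1)$. There are two kinds of nodes:

- the *target nodes* $Y-a$, for $a\in S$;
- the *source nodes* $(Z_j-a)/\sqrt{\operatorname{Var}Z_j}$, for $a\in S$ and nonconstant $Z_j$.

Take $\varphi$ from (A.8), with $m$ and $h$ to be chosen, and define $g$ by (A.2) with $\ell_*=Y$. Since $1/p(t)\le Ce^{t^2}$, we have $\|g\|\le Ch^{-K-1/2}$. Put $F(\ell)=\mathbb E[g\varrho(\ell)]$, which has the parity required in Lemma A.2.

We will choose $h$ so that $\varphi$ vanishes near every nonzero knot. By (A.3), the target nodes then contribute exactly $\pm c_{0,K-k}h^{k-K}$ to $\mathbb E[gR]$. Hence
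$$c\,h^{k-K}\le Ch^{-K-1/2}\|R\|+\Big|\sum_{\text{source}}(Q_j(\partial)F)(\ell_j)\Big|.\tag{A.9}$$

Suppose that, with $r=ch$, the following two conditions hold.

- **(a)** Estimate (A.7) holds at every source node with $\eta=C4^{-m}$.
- **(b)** Source nodes and their negatives are farther than $2r$ from all target nodes.

Apply Lemma A.2 to the function that equals $F$ on the balls about source nodes and their negatives, and equals zero on the remaining balls. The last term of (A.9) is then at most $CN^C4^{-m}h^{-K-1/2}\|R\|$. Choose $m=\lceil C\log2n\rceil$ so large that $N^C4^{-m}\le1$. Taking the infimum over $R$ gives
$$h\le C\varepsilon^{2/(2k+1)}.\tag{A.10}$$
It remains to see how large $h$ can be.

**Neurons with a different direction.** Write $\ell=\alpha Y-W$, where $W$ is independent of $Y$, with mean $\mu$ and variance $v$. At a source node, denote these quantities by $\alpha_j,W_j,\mu_j,s_j^2$. Then $\alpha_j^2+s_j^2=1$. Since $b_j=\alpha_j\mathbb EY-\mu_j$, we also have $b_j^2/3\le0.4\mu_j^2+C$.

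For $v>0$, formula (A.3) gives
$$F(\ell)=\alpha^{K+1}\int\varphi(t)\Psi(t)\,dt,\qquad\Psi(t)=(2\pi v)^{-1/2}e^{-(\alpha t-\mu)^2/(2v)}.$$
This also holds at $\alpha=0$. The quantities $\alpha,\mu$ are linear in $\ell$, and $v$ is quadratic. So $F$ extends holomorphically to a complex ball of radius $cs_j$ about $\ell_j$, on which
$$|\alpha-\alpha_j|,\ |\mu-\mu_j|\le s_j/100,\qquad|v-s_j^2|\le s_j^2/100.$$

For such $\ell$ and complex $|t|\le3s_j\sqrt m$, we have $\alpha t-\mu=-\mu_j+z$ with $|z|\le4s_j\sqrt m$. Expanding the square gives
$$|\Psi(t)|\le Cs_j^{-1}\exp(-0.4\mu_j^2/s_j^2+Cm).$$
Suppose $s_j\ge h\sqrt m$. Apply Cauchy's estimate on circles of radius $s_j\sqrt m$ about the points of $[-2mh,2mh]$, and then Lemma A.3. Using $(2m)!\le(2m)^{2m}$ and $h\le s_j\le1$, we obtain on the complex ball
$$|F(\ell)|\le(C_1h\sqrt m/s_j)^{2m}e^{-b_j^2/3}$$
for a constant $C_1\ge3$. Cauchy's estimates in $\ell$, which do not depend on the dimension, now show that
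$$\text{(a) holds at every source node with }s_j\ge2C_1h\sqrt m.\tag{A.11}$$

**Proof of Theorem 3.2(1).** Every source node has $s_j\ge\theta$. It and its negative are at distance at least $\theta$ from every target node. Thus (a) and (b) hold for all $h\in[h_0/2,h_0]$, where $h_0=c\theta/\sqrt m$.

Take $c$ so small that $h_0\le|a|$ for every nonzero knot $a$. As $1/h$ ranges over $[1/h_0,2/h_0]$, the number $a/h$ ranges over an interval of length at least one. It is within $a_0$ of an integer on at most a fraction $4a_0$ of that interval. Since $4a_0|S|<1$, some $h$ avoids this for all nonzero knots, and then $\varphi$ vanishes near them. Now (A.10) gives the result. ∎

**Proof of Theorem 3.3(1).** Put $\delta_1=\min(\delta,1)$. Since $\delta\le\|Y\|$, we have $\delta\le C\delta_1$. Take
$$h=c\,\delta_1/m,\qquad s_*=\delta_1/(20\sqrt m).$$
Condition (b) holds because $\|Y\pm\ell_j\|\ge\delta$. For small $c$, (A.11) covers the source nodes with $s_j\ge s_*$.

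Suppose $s_j<s_*$. By parity we may assume $\alpha_j>0$, and then $\alpha_j\ge0.99$. Since $\|W_j\|/\alpha_j=\|Y-\ell_j/\alpha_j\|\ge\delta_1$, we get $|\mu_j|\ge0.9\delta_1$. For small $c$, throughout the real ball $B(\ell_j,r)$,
$$\tfrac12\le\alpha\le2,\qquad v\le4s_*^2,\qquad|\mu|-4mh\ge|\mu_j|/2.$$
The Gaussian tail bound therefore gives
$$\mathbb P(|W|\le4mh)^{1/2}\le e^{-\mu_j^2/(64s_*^2)}\le e^{-2m-2\mu_j^2}.$$

Differentiate $F(\ell)=\alpha^K\mathbb E\varphi(W/\alpha)$ under the expectation. Each resulting integrand vanishes unless $|W|\le4mh$. The derivatives of $\ell\mapsto W/\alpha$ in unit directions are Gaussian variables of norm $O(1+|\mu_j|)$. Cauchy–Schwarz and the equivalence of Gaussian moments give
$$\|D^iF\|\le Ch^{-i}(1+|\mu_j|)^{K+1}e^{-2m-2\mu_j^2}\le C4^{-m}r^{-i}e^{-b_j^2/3}.$$
So (a) holds, and (A.10) gives the result. ∎

**Proof of Theorem 3.3(2).** For centered configurations $\delta=\theta\le1$, so only the bound with $\sqrt d$ remains. Take $m=d$ and $h=\delta/(3\sqrt m)$.

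After enlarging the probability space, we may write every $W_j$ as a linear form in a standard Gaussian vector $y\in\mathbb R^{2m+1}$ independent of $Y$. A source node with $\alpha_j\neq0$ is then $\alpha_j(Y-v_j\cdot y)$, with $|v_j|\ge\delta$. The event $E=\{|y|^2\ge m\}$ has probability at least $1/12$, by the Paley–Zygmund inequality.

Given $|y|$, the density of $v_j\cdot y$ is proportional to $(|v_j|^2|y|^2-t^2)^{m-1}$ on $|t|\le|v_j||y|$. On $E$ this interval contains the support of $\varphi$. By Lemma A.3, $\varphi$ annihilates polynomials of degree less than $2m$, and so do its derivatives. Hence $\mathbb E[1_E\varphi^{(i)}(v_j\cdot y)]=0$.

Use $1_E\varphi$ in (A.2). All source nodes contribute zero to $\mathbb E[gR]$, so
$$c\,\mathbb P(E)\,h^{k-K}\le Ch^{-K-1/2}\|R\|.$$
This is the required bound. ∎

### A.6 Proof of Theorem 3.4

Let $Y$ be standard Gaussian, and put
$$D_v(t)=\sum_{q=0}^{K+1}(-1)^q\binom{K+1}q\sigma(t-qv).$$
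This difference annihilates polynomials of degree at most $K$. By (A.1) and scaling,
$$\|D_v\|_{L^2(\mathbb R)}\le C(|v|^{k+1/2}+|v|^{K+1/2}).\tag{A.12}$$
Its Fourier transform is $(1-e^{-\mathrm i\xi v})^{K+1}s(\xi)$, where $s$ does not depend on $v$ and $|s(\xi)|\le C\sum_{i=k}^K|\xi|^{-i-1}$.

Our neurons will be $Y-qV$, for $1\le q\le K+1$, where $V$ is Gaussian, independent of $Y$, and has $\|V\|\ge u$. Then $\delta\ge u/\sqrt{1+u^2}\ge u/2$, and $\theta=\delta$ in the centered case. Repeating neurons raises the width to exactly $n$.

A single $V\sim N(0,u^2)$ gives $\varepsilon\le Cu^{k+1/2}$. This settles (1) when $\min(d,\log 2n)$ is bounded, and (2) when $n$ is bounded. We may therefore take the integer $m$ below to be at least $K+1$.

**Sampling.** Consider at most $Cm$ probability laws on $\mathbb R$ whose $i$-th absolute moments are at most $Cu^i$ for $i\le2K+1$. Give them real weights $r_j$ with $\sum r_j=1$ and $\sum|r_j|\le C^m$. Draw $M$ independent samples $V_{j,l}$ from the $j$-th law, and set
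$$R(t)=\sum_j\frac{r_j}M\sum_{l=1}^MD_{V_{j,l}}(t).$$
The coefficient of $\sigma(Y)$ in $R(Y)$ is one, so $R(Y)$ is a residual for the neurons $Y-qV_{j,l}$. The density of $Y$ is at most one, so (A.12) gives
$$\mathbb ER(Y)^2\le\Big\|\sum_jr_j\mathbb ED_{V_{j,1}}\Big\|_{L^2(\mathbb R)}^2+\frac{C^mu^{2k+1}}M.\tag{A.13}$$
Take $M=\lceil C_2^m\rceil$ with $C_2$ large. The last term is then at most $(u/m)^{2k+1}$, and the width is at most $C^m$.

**Part (1).** Define the weights by
$$A(z)=\sum_{i=m}^{2m-1}\binom{2m-1}iz^i(1-z)^{2m-1-i}=\sum_{j=m}^{2m-1}r_jz^j.$$
Then $\sum r_j=1$ and $\sum|r_j|\le9^m$. On $[0,1]$ we have $0\le1-A(z)\le\min(1,4^m(1-z)^m)$.

Let $y$ be standard Gaussian in $\mathbb R^{d'}$. Draw independent vectors
$$v_{j,l}\sim N\Big(0,\frac{4u^2j}{md'}I\Big),$$
and put $V_{j,l}=v_{j,l}\cdot y$. Given $y$, these are independent with laws $N(0,\omega^2j/m)$, where $\omega=2u|y|/\sqrt{d'}$. Since $\mathbb E\omega^i\le Cu^i$ for $i\le 2K+1$, we may derive (A.13) conditionally on $y$ and then average.

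The Fourier transform of the conditional mean of $R$ is
$$s(\xi)\sum_{q=0}^{K+1}(-1)^q\binom{K+1}q\Big(A\big(e^{-q^2\omega^2\xi^2/(2m)}\big)-1\Big).$$
Since $m\ge K+1$, its modulus is at most $C|s(\xi)|\min\{1,(\omega|\xi|/\sqrt m)^{2K+2}\}$. By Plancherel, the squared norm of the conditional mean is at most $C\sum_{i=k}^K(\omega/\sqrt m)^{2i+1}$. Hence
$$\mathbb ER(Y)^2\le C(u/\sqrt m)^{2k+1}.$$

Also $\mathbb P(|v_{j,l}|<u)\le\mathbb P(\chi^2_{d'}<d'/4)\le e^{-d'/4}$. Take $d'=\lceil Cm\rceil$ so that $mMe^{-d'/4}\le1/4$. By Markov's inequality, we can fix the vectors so that all have length at least $u$ and $\|R(Y)\|^2\le C(u/\sqrt m)^{2k+1}$. This is a centered configuration of dimension at most $Cm$ and width at most $C^m$. Take $m=\lfloor c\min(d,\log n)\rfloor$.

**Part (2).** Let $m$ be odd, let $T_m$ be the Chebyshev polynomial, and write $x=e^t-1$. Let $J$ be the probability density on $[-\frac12,\frac12]$ proportional to
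$$e^{-mt^2/2}(1-x^2)^m\Big(\frac{T_m(x)}{mx}\Big)^{2K+4}.\tag{A.14}$$
On this interval $|t|/2\le|x|\le\min(2|t|,1)$. Also $|T_m(\sin\phi)|=|\sin m\phi|$. Thus (A.14) is at least $c$ for $|t|\le1/(4m)$, and is at most $C\min(1,|mt|^{-2K-4})$ throughout. It follows that the normalizing factor is $O(m)$, and that
$$\int|t|^iJ(t)\,dt\le Cm^{-i}\qquad(0\le i\le2K+1).$$

Since $1-x^2=e^t(2-e^t)$, expression (A.14) is a combination of the functions $e^{-mt^2/2+jt}$ with $m\le j\le Cm$. The absolute values of its coefficients sum to at most $C^m$. Completing squares, we find that on $[-\frac12,\frac12]$
$$J=\sum_ja_jp_j,\qquad\sum_j|a_j|\le C^m,$$
where $p_j$ is the density of $N(j/m,1/m)$.

On the whole line, $J$ is therefore a signed combination of the laws $p_j$ and of these laws conditioned on $|t|>1/2$. The weights sum to one, and their absolute values sum to at most $C^m$. The conditioning events have probability at least $1/2$, so all these laws have bounded moments.

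Scale the laws by $2u$ and sample as above. By (A.12) and Minkowski's inequality, the mean $\int D_{2ut}J(t)\,dt$ has norm at most $C(u/m)^{k+1/2}$. So (A.13) gives $\mathbb ER(Y)^2\le C(u/m)^{2k+1}$.

Fix the samples from the conditioned laws at values that preserve this bound, and keep the Gaussian samples random. Each $V_{j,l}$ is now either a constant of modulus greater than $u$, or a Gaussian of mean at least $2u$. These variables are jointly Gaussian and have norm at least $u$. Take $m$ to be the largest odd integer at most $c\log n$. ∎

### A.7 Proofs of Theorem 3.2(2) and Proposition 3.5

**Theorem 3.2(2).** Let $Y,X$ be independent standard Gaussians, and put $U_i=Y+iX$ for integers $i\ge1$. Neurons that are nonconstant affine functions of the $U_i$ give a configuration of dimension $2$ with $\theta\ge1/\sqrt2$. Bounded $n$ is absorbed into the constant.

If $P$ is a polynomial of degree $q$, extrapolation to $i=0$ expresses $P(Y)$ as a combination of $P(U_1),\dots,P(U_{q+1})$. This settles the case where $\sigma$ is almost everywhere a polynomial.

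Otherwise some smooth piece of $\sigma$ is not a polynomial. For each $q$, choose $t_q$ inside it with $\sigma^{(q)}(t_q)\neq0$. As $\eta\to0$,
$$\eta^{-q}\sum_{l=0}^q(-1)^{q-l}\binom ql\sigma\big(t_q+(l+1)\eta U_i\big)\longrightarrow\sigma^{(q)}(t_q)U_i^q\quad\text{in }L^2.$$
To see this, use the mean value theorem and dominated convergence on the event that all arguments lie in a fixed small neighborhood of $t_q$. The complement has probability exponentially small in $\eta^{-2}$, and $\sigma$ has polynomial growth. Thus $(m+1)^3$ neurons approximate any polynomial of degree $m$ in $Y$ arbitrarily well.

Replace each jump of $\sigma$ by a ramp of width $m^{-1/2}$. The resulting locally Lipschitz function $\tilde\sigma$ satisfies
$$\|(\sigma-\tilde\sigma)(Y)\|\le Cm^{-1/4},\qquad\|\tilde\sigma'(Y)\|\le Cm^{1/4}.$$
Truncating its Hermite series at degree $m$ costs at most $m^{-1/2}\|\tilde\sigma'(Y)\|$. So $\varepsilon\le Cm^{-1/4}$ is attainable, and we take $m+1=\lfloor n^{1/3}\rfloor$. ∎

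**Proposition 3.5.** Condition on $H$ and put $e=a/|a|$. Expand $\sigma(a\cdot Z)=\sum_qc_qh_q(e\cdot X)$ in orthonormal Hermite polynomials. The subtracted term is a sum of functions of single coordinates $X_j$. For $q\ge1$, the projection of $h_q(e\cdot X)$ onto such sums is $\sum_je_j^qh_q(X_j)$. The conditional squared error is therefore at least
$$\sum_{q\ge2}c_q^2\Big(1-\sum_je_j^{2q}\Big)\ge\big(1-\max_je_j^2\big)\sum_{q\ge2}c_q^2.$$
The last sum is positive because $\sigma$ is not almost everywhere affine. Average over $H$. ∎

### A.8 Proofs of Theorem 4.1 and Corollary 4.2

**Theorem 4.1.** Part (1) is Theorem 3.3 applied to each $(Y_i,Z)$.

For (2), the hypothesis forces $\delta_i<1\le\|Y_i\|$ when $n\ge2$. Hence $Z_{\pi(i)}\neq0$ and $\sin\angle(Y_i,Z_{\pi(i)})\le\delta_i$. The sine of the angle is a metric on lines, so $\pi(i)=\pi(j)$ would give $\sin\angle(Y_i,Y_j)\le\delta_i+\delta_j$.

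For (3), suppose $\lambda_i\le0$. Since ReLU is $1$-Lipschitz and positively homogeneous,
$$\big\|\sigma(-Y_i)-|\lambda_i|\sigma(Z_{\pi(i)})\big\|\le\delta_i.$$
Then $Y_i=\sigma(Y_i)-\sigma(-Y_i)$ is within $\varepsilon_i+\delta_i$ of the span, a contradiction.

When $\lambda_i>0$, the same two properties give $\|\sigma(Y_i)-\lambda_i\sigma(Z_{\pi(i)})\|\le\delta_i$. The final assertions follow. ∎

**Corollary 4.2.** For some value of $H$ with $|v\cdot H+b|\le\tau$, the conditional squared error is at most $\varepsilon^2/p$. Fix this value and divide all pre-activations by $\tau$. We obtain a configuration with $\beta=1$, defect at most $\varepsilon/(\tau\sqrt p)$, and $\theta=\min_j\operatorname{dist}(v,\mathbb Rv_j)$. Apply Theorem 3.2(1). ∎
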